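# A note on a Shorter Proof for the Approximate Minimum Volume Enclosing Ellipsoid of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Jambawalikar and Kumar. Given $n$ full-dimensional ellipsoids in $\mathbb R^d$ and $0<\epsilon\le 1$, one can compute a $(1+\epsilon)$-approximation to their minimum volume enclosing ellipsoid, and a core set of size $\mathcal O(d^2/\epsilon)$, in time $\mathcal O(nd^{2+\omega}/\epsilon)$. Here $\omega>2$ is any exponent achievable for matrix multiplication. As in their work, the real number model is augmented with exact polynomial root finding. Our algorithm repeatedly rescales a weighted list of points and appends input points that it does not yet cover. One inequality bounds both the number of points and the number of passes. The proof yields the better running time $\mathcal O((n+d)d^{1+\omega}/\epsilon)$.

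## 1 Introduction

Let $\mathcal S=\{E_1,\dots,E_n\}$ be a set of full-dimensional ellipsoids in $\mathbb R^d$. We want to approximate $\mathrm{MVEE}(\mathcal S)$, the ellipsoid of least volume that contains all of them. The problem arises, for example, in building bounding volume hierarchies. Ellipsoids are given in the form
$$E_{Q,c}=\{x:(x-c)^TQ(x-c)\le 1\}$$
with $Q$ positive definite. Writing $B$ for the volume of the unit ball, we have $\operatorname{vol}E_{Q,c}=B(\det Q)^{-1/2}$. The task is to find an ellipsoid $E$ containing every $E_i$, and a small *core set* $X\subseteq\mathcal S$, such that
$$\operatorname{vol}\mathrm{MVEE}(X)\le\operatorname{vol}\mathrm{MVEE}(\mathcal S)\le\operatorname{vol}E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(X).\tag{1}$$

Jambawalikar and Kumar [10] obtain $|X|=\mathcal O(d^2/\epsilon)$ in time $\mathcal O(\frac{d^2}{\epsilon}(nd^\omega+d^3))$, which their main theorem states as $\mathcal O(nd^{2+\omega}/\epsilon)$. Yıldırım [19] treated the problem independently. Both works extend the algorithm of Kumar and Yıldırım [12], and so rest on Khachiyan's analysis [11] of an exact line search towards the furthest outlier. Todd [16] gives a modern account of that method, and Zhao and Freund [20] analyze it through self-concordance.

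For finite point sets, two other methods have short analyses, but these analyses do not give the theorem. The fixed point iteration of Cohen, Cousins, Lee and Yang [6] keeps a weight on every input point, and its iteration bound grows with the number of points. Local search [13, 3] finds a core set of the right size, but the bound in [3] for a volume ratio of $1+\epsilon$ is $\mathcal O(d^3\epsilon^{-2}\log(d/\epsilon))$ exchanges.

This note dispenses with the line search and with the furthest outlier of the whole input. We scale the weights so that *any* uncovered point, added with a fixed weight, makes enough progress. Adding a point never uncovers another, so one pass covers the input. The total weight at the end of the pass then bounds the error. The proof uses neither John's theorem nor any earlier convergence result.

We work in the model of [10]: exact real arithmetic, including square roots, augmented with exact extraction of a root of a polynomial. We need the same root that is extracted there. Fix any $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in time $\mathcal O(d^\omega)$. The only results we cite concern the cost of linear algebra:

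> Inverses, kernel bases and solutions of linear systems [9; 5, Ch. 16], and characteristic polynomials [14, Theorem 1.1], of matrices of order $\mathcal O(d)$ can be computed deterministically in time $\mathcal O(d^\omega)$.

For $\omega=3$ these are classical elimination procedures. That case already gives time $\mathcal O(\frac{d^2}{\epsilon}(nd^2+d^3))$, which is within the first of the two bounds quoted from [10].

Section 2 presents and analyzes the algorithm for a general compact set. Section 3 implements it for ellipsoids and proves the main theorem. Section 4 mentions open questions.

## 2 MVEE by Repeated Covering

In this section $K\subset\mathbb R^d$ is a compact set not contained in a hyperplane. We put $V=\operatorname{vol}\mathrm{MVEE}(K)$ and $D=d+1$.

### 2.1 Formulation

For $x\in\mathbb R^d$ let $\hat x=\binom{x}{1}\in\mathbb R^D$. The algorithm keeps a list of points $p_j\in K$ that affinely span $\mathbb R^d$, with weights $w_j>0$. Define
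$$W=\sum_j w_j,\qquad M=\sum_j w_j\hat p_j\hat p_j^T,$$
$$E(M)=\{x:\hat x^TM^{-1}\hat x\le1\},\qquad v=B\,d^{d/2}\sqrt{\det M/W^D}.$$
Multiplying all weights by a common factor does not change $v$. The first lemma is the usual weak duality between ellipsoids and weighted point sets [15, 11].

**Lemma 1** *Every ellipsoid containing the list has volume at least $v$. In particular $v\le V$. If $W>1$, then $E(M)$ is an ellipsoid and*
$$\operatorname{vol}E(M)=\Big(\frac{W-1}{d}\Big)^{d/2}v\le e^{(W-D)/2}\,v.\tag{2}$$

*Proof.* A translation of $\mathbb R^d$ acts on the vectors $\hat x$ as a linear map of determinant one, so it preserves $v$ and translates $E(M)$. We may therefore assume $\sum_j w_jp_j=0$. Then $M/W=\operatorname{diag}(\Sigma,1)$, where $\Sigma$ is the covariance matrix of the list, and $v=Bd^{d/2}\sqrt{\det\Sigma}$.

Suppose $E_{Q,c}$ contains the list. Averaging its defining inequality over the list, and then using the arithmetic-geometric mean inequality, gives
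$$1\ge\operatorname{tr}(Q\Sigma)+c^TQc\ge d\,(\det Q\det\Sigma)^{1/d}.$$
Hence $\operatorname{vol}E_{Q,c}\ge v$. Finally, $E(M)=\{x:x^T\Sigma^{-1}x\le W-1\}$. This gives the equality in (2), and the inequality follows from $1+t\le e^t$. □

The initial list is a greedily chosen simplex. This is a variant of the construction of Betke and Henk [2] used in [12].

**Lemma 2** *By maximizing $2d$ linear functions over $K$, one finds $D$ points which, with unit weights, satisfy $V\le D^{D/2}v$.*

*Proof.* Take any $p_0\in K$. For $j=1,\dots,d$, choose $u_j\ne0$ orthogonal to $p_k-p_0$ for all $k<j$. Let $p_j$ maximize $|u_j^T(x-p_0)|$ over $K$. The maximum is positive, so we can scale $u_j$ to have $u_j^T(p_j-p_0)=1$.

Let $U$ have rows $u_j^T$, and let $P$ have columns $p_j-p_0$. Then $UP$ is triangular with unit diagonal. The ellipsoid $\{x:\|U(x-p_0)\|^2\le d\}$ contains $K$ and has volume $Bd^{d/2}|\det P|$. Since $\det M=(\det P)^2>0$ and $W=D$, this volume is $D^{D/2}v$. □

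### 2.2 The Algorithm

**Algorithm 1** Repeated covering

```
1: Start with the list of Lemma 2, and set δ ← 1.
2: loop
3:    Scale the weights so that W = (1+δ)D.
4:    while some p ∈ K lies outside E(M): append p with weight δ.
5:    if vol E(M) ≤ (1+ε)v: return E(M) and the list.
6:    if line 4 appended at most D points: δ ← δ/2.
7: end loop
```

We call one execution of lines 3–6 a *pass*. The passes that share a value of $\delta$ form a *phase*.

**Theorem 1** *Let $\epsilon>0$ and $\ell=\ln(1+\epsilon)$. However the points in line 4 are chosen, Algorithm 1 appends at most $8D\ln D+128D^2/\ell$ points and makes $\mathcal O(\ln D+D/\ell)$ passes. On termination, $K\subseteq E(M)$ and $\operatorname{vol}E(M)\le(1+\epsilon)v$.*

*Proof.* We follow the gap $\Gamma=\ln(V^2/v^2)$. It is nonnegative by Lemma 1, and line 3 does not change it.

Appending $p\notin E(M)$ multiplies $\det M$ by $1+\delta\,\hat p^TM^{-1}\hat p>1+\delta$. Since $W\ge(1+\delta)D$ throughout line 4, it multiplies $W^D$ by $(1+\delta/W)^D\le e^{\delta/(1+\delta)}$. So each appended point lowers $\Gamma$ by at least
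$$\ln(1+\delta)-\frac{\delta}{1+\delta}=\int_0^\delta\frac{t\,dt}{(1+t)^2}\ge\frac{\delta^2}{8}.\tag{3}$$

The first phase starts with $\Gamma\le D\ln D$ by Lemma 2, so it appends at most $8D\ln D$ points.

Now take a later phase, with parameter $\delta$. The pass just before it scaled $W$ to $(1+2\delta)D$ and appended at most $D$ points of weight $2\delta$. That pass ended with $W-D\le4\delta D$ and $K\subseteq E(M)$. By (2),
$$V\le\operatorname{vol}E(M)\le e^{2\delta D}v.$$
The phase therefore starts with $\Gamma\le4\delta D$, and by (3) it appends at most $32D/\delta$ points.

That same pass did not return, so $e^{2\delta D}>1+\epsilon$, that is, $1/\delta<2D/\ell$. The values of $1/\delta$ double from phase to phase, so their sum over all later phases is less than $4D/\ell$. This proves the bound on the number of points. It also shows that there are at most $1+4D/\ell$ phases.

Every pass other than the last of its phase appends more than $D$ points, which gives the bound on the number of passes. The guarantees on termination are read off lines 4 and 5. □

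## 3 Extension to Ellipsoids

Now let $K=E_1\cup\dots\cup E_n$. To run line 4, we must either certify that $E_i\subseteq E(M)$ or find a point of $E_i$ outside $E(M)$. The next lemma does this. Its reduction to one eigenvalue of a matrix of order $2d$ is due to Gander, Golub and von Matt [8]; see also Adachi, Iwata, Nakatsukasa and Takeda [1]. The argument below makes no nondegeneracy assumption and diagonalizes no matrix.

**Lemma 3** *Let $H$ be a positive semidefinite $d\times d$ matrix and let $g\in\mathbb R^d$. A maximizer of $f(y)=y^THy+2g^Ty$ over $\|y\|\le1$ can be found in time $\mathcal O(d^\omega)$ in the augmented model.*

*Proof.* Put $G(t)=(tI-H)^2-gg^T$. This matrix is positive definite for large $t$, but not when $t$ is an eigenvalue of $H$. Let $\lambda$ be the largest $t$ at which it is not positive definite. Then $\lambda\ge0$, and $N=\lambda I-H$ is positive semidefinite. By continuity, $G(\lambda)$ is positive semidefinite and singular. In particular, $\lambda$ is the largest real root of $\det G(t)$.

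Write $G(\lambda)=RR^T$, where $R$ has $d-1$ columns. Then
$$NN^T=[\,g\ \ R\,]\,[\,g\ \ R\,]^T.$$
The rows of the square matrices $N$ and $[\,g\ \ R\,]$ thus have the same inner products, so $[\,g\ \ R\,]=NZ$ for some orthogonal matrix $Z$. The first column of $Z$ shows that $Nz=g$ has a solution with $\|z\|=1$. Every such $z$ is a maximizer, because for $\|y\|\le1$,
$$f(y)=\lambda\|y\|^2+z^TNz-(y-z)^TN(y-z)\le\lambda+z^TNz=f(z).$$

It remains to compute $z$. By the Schur complement formula, $\det G(t)$ is the characteristic polynomial of
$$\begin{pmatrix}H&I\\ gg^T&H\end{pmatrix}.$$
Compute this polynomial and extract $\lambda$. Solve $Nz_0=g$ with $z_0\perp\ker N$. Since a unit solution exists, we obtain one by adding to $z_0$ a vector of $\ker N$ of length $\sqrt{1-\|z_0\|^2}$. Each step takes time $\mathcal O(d^\omega)$. □

This use of the model is no stronger than the one in [10]. In an eigenbasis of $H$, with eigenvalues $h_k$,
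$$\det G(t)=\prod_k(t-h_k)^2\Big(1-\sum_k\frac{g_k^2}{(t-h_k)^2}\Big).$$
This is the secular function of [10] with its denominators cleared, and $\lambda$ is the Lagrange multiplier computed there.

We can now prove the main theorem.

**Theorem 2** *Let $\mathcal S$ be a set of $n$ full-dimensional ellipsoids in $\mathbb R^d$, and let $0<\epsilon\le1$. In the augmented real number model, one can compute an ellipsoid $E$ containing every member of $\mathcal S$, and a set $X\subseteq\mathcal S$ of size $\mathcal O(d^2/\epsilon)$, that satisfy (1). The running time is*
$$\mathcal O\big((n+d)\,d^{1+\omega}/\epsilon\big),$$
*and in particular it is $\mathcal O(nd^{2+\omega}/\epsilon)$.*

*Proof.* Run Algorithm 1 and let $E=E(M)$. For each point of the list, put into $X$ the input ellipsoid from which it was taken. Lemma 1 and Theorem 1 give
$$v\le\operatorname{vol}\mathrm{MVEE}(X)\le V\le\operatorname{vol}E\le(1+\epsilon)v,$$
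which implies (1). Since $\ell\ge\epsilon/2$, there are $\mathcal O(d^2/\epsilon)$ points and $\mathcal O(d/\epsilon)$ passes.

For the running time, first use Cholesky factorizations to write $E_i=\{c_i+A_iy:\|y\|\le1\}$. A linear function $u^Tx$ with $u\ne0$ is maximized over $E_i$ at $c_i+A_iA_i^Tu/\|A_i^Tu\|$. So the factorizations and line 1 together cost $\mathcal O(nd^3+d^4)$.

To carry out line 4, visit $E_1,\dots,E_n$ in order, and append points of $E_i\setminus E(M)$ until $E_i\subseteq E(M)$. Appending a point increases $M$ in the semidefinite order, so it can only enlarge $E(M)$. Hence one visit to each ellipsoid per pass suffices. There is one containment test for each appended point and one more for each visit, for a total of $\mathcal O(d^2/\epsilon+nd/\epsilon)$.

To perform a test, substitute $x=c_i+A_iy$. Then
$$\hat x^TM^{-1}\hat x=y^THy+2g^Ty+s,$$
where $H$ is positive semidefinite and $H,g,s$ come from one inversion and two matrix products. Lemma 3 maximizes this expression over $E_i$ in time $\mathcal O(d^\omega)$. If the maximum is at most 1, then $E_i\subseteq E(M)$. Otherwise the maximizer is a point to append.

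The individual weights need not be stored. We keep only $M$, $W$ and $X$, so scaling and appending cost $\mathcal O(d^2)$ each. By (2), line 5 is the comparison $((W-1)/d)^d\le(1+\epsilon)^2$. The tests therefore dominate, and the total time is $\mathcal O((n+d)d^{1+\omega}/\epsilon)$. The last claim follows from $n+d\le2nd$. □

**Remark 1:** Any constant upper bound on $\epsilon$ would serve in place of 1. Some upper bound is implicit in [10] as well, since $d^2/\epsilon$ tends to zero as $\epsilon$ grows. Theorem 1 gives the counts for every $\epsilon>0$.

**Remark 2:** The ingredients of Algorithm 1 have precedents.

- Wynn [18] builds designs by appending points of equal weight.
- The determinant potential, and counting steps until the error halves, come from Khachiyan [11].
- Braun, Pokutta and Zink [4] replace the best Frank–Wolfe step by any step that beats a threshold, and halve the threshold when none does.
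- Woodruff and Yasuda [17] append every uncovered point in a single pass to obtain a coarse ellipsoid.
- Visiting the constraints in turn, rather than searching for the worst one, is Fleischer's device for multicommodity flow [7].

What we have not seen elsewhere is the pairing of lines 3 and 6. Line 3 makes every uncovered point useful, and it makes a pass with few insertions a certificate of accuracy. This is why the single estimate (3) controls both the core set and the running time.

## 4 Future Work

Like [10], we count exact real operations, and a finite precision analysis remains to be done. Line 4 asks only for an uncovered point, which may make such an analysis easier. We have not implemented the algorithm. It would be interesting to know whether the smaller bound on the number of passes is reflected in practice.

## References

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27(1):269–291, 2017.

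[2] U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete Comput. Geom.*, 10:15–21, 1993.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In *NeurIPS*, 2023. arXiv:2310.00175.

[4] G. Braun, S. Pokutta, and D. Zink. Lazifying conditional gradient algorithms. In *ICML*, 2017. arXiv:1610.05120.

[5] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[6] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, pages 849–873, 2019.

[7] L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.*, 13(4):505–520, 2000.

[8] W. Gander, G. H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra Appl.*, 114–115:815–839, 1989.

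[9] O. H. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms*, 3:45–56, 1982.

[10] S. Jambawalikar and P. Kumar. A note on approximate minimum volume enclosing ellipsoid of ellipsoids. In *ICCSA*, 2008.

[11] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 21:307–320, 1996.

[12] P. Kumar and E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.*, 126:1–21, 2005.

[13] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *COLT*, pages 2210–2258, 2019.

[14] V. Neiger and C. Pernet. Deterministic computation of the characteristic polynomial in the time of matrix multiplication. *J. Complexity*, 67, 2021. arXiv:2010.04662.

[15] D. M. Titterington. Optimal design: some geometrical aspects of D-optimality. *Biometrika*, 62(2):313–320, 1975.

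[16] M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

[17] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022. arXiv:2204.03790.

[18] H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 41:1655–1664, 1970.

[19] E. A. Yıldırım. On the minimum volume covering ellipsoid of ellipsoids. *SIAM J. Optim.*, 17(3):621–641, 2006.

[20] R. Zhao and R. M. Freund. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Program.*, 199, 2023. arXiv:2010.08999.
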